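# A 2.375-approximation algorithm for the facility location problem with uniform capacities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study metric facility location with arbitrary opening costs, unit demands and a hard capacity $U$ common to all facilities. We give a deterministic polynomial-time 2.375-approximation algorithm. This improves the guarantee of Aggarwal et al., which is $3+\gamma$ for every fixed $\gamma>0$. Our algorithm runs a local search on a potential function that charges each facility for its load. Up to a factor arbitrarily close to 1, a local optimum costs at most twice the facility cost plus three times the service cost of any solution. Cost scaling and greedy augmentation then give the stated ratio. We also show that neither of the coefficients 2 and 3 can be lowered for this local search.

**Keywords** Facility location · Uniform capacities · Non-oblivious local search · Approximation algorithms

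## 1 Introduction

An instance of facility location consists of a set $C$ of clients and a set $F$ of facilities in a metric space with distance $c$. Facility $i$ can be opened at cost $f_i\ge0$, and serving client $j$ from it costs $c(j,i)$. We must open some facilities and assign every client to one of them, minimizing the sum of the *facility cost* and the *service cost*. With *uniform capacities*, each facility may be opened at most once and may serve at most $U$ clients, for a given positive integer $U$. An $(a,b)$-approximation returns a solution that costs at most $a$ times the facility cost plus $b$ times the service cost of any other solution.

Korupolu et al. [14] obtained the first constant factor for this problem, using local search with the operations add, delete and swap. Chudak and Williamson [6] sharpened the analysis, which with the scaling technique of Charikar and Guha [5] gives the ratio $3+2\sqrt2$. Aggarwal et al. [1] proved that a local optimum is a $(3,3)$-approximation and that these three operations can do no better than 3. To our knowledge, no smaller ratio has been published since. (All the local search ratios quoted here grow by an arbitrarily small constant when polynomial running time is required.)

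We give a different local search that is a $(2+\gamma,3+\gamma)$-approximation for every fixed $\gamma>0$. From it we derive a ratio arbitrarily close to $\alpha=2.3748\ldots$, the root of $\alpha=1+2e^{2-\alpha}$. The running time is polynomial for fixed accuracy, but its exponent is very large.

For non-uniform capacities, Bansal et al. [4] gave a 5-approximation by local search. LP-based algorithms are due to An et al. [2] and Kao [12]. For non-uniform capacities and equal opening costs, Friggstad and Wu [8] recently obtained the ratio 3 using swaps of constant size. Our problem contains the uncapacitated one, so the hardness threshold $1.463$ of Guha and Khuller [9] applies to it. Without capacities this threshold has now been attained; see [10] and the references there.

Our analysis builds on several earlier ideas. We compare two assignments through a path decomposition, as in [6,14]. The reassignment of clients to other open facilities, and the notion of capture, come from Arya et al. [3]. Making this reassignment fractional and weighting the resulting inequalities is due to Aggarwal et al. [1]. Local search on a modified objective is known as non-oblivious local search [13], and was applied to $k$-median by Cohen-Addad et al. [7]. Our objective includes a price of $f_i/U$ per unit of load, a device familiar from soft capacities [11,15].

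The price helps because moving the clients out of a facility $s$ with load $x$ recovers $xf_s/U$. The analysis therefore needs to close $s$ only with weight $1-x/U$. With these weights, a maximal fractional matching shows that each optimum facility needs to be opened with total weight at most one. Its opening cost and the prices paid at it account for the coefficient 2.

The difficulty is that closing $s$ may call for opening an unbounded number of optimum facilities, each of which shares very few clients with $s$. With an operation of bounded size these clients must make a detour, and to pay for it the analysis has to collect their savings twice. We do this in one of two ways without raising the coefficient 2. First, the potential lets a facility *borrow* the price of another open facility. An optimum facility can then be opened twice while paying almost none of its own price. Where this does not suffice, the few clients concerned are moved into capacity that other operations of the analysis leave vacant.

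## 2 Preliminaries

Let $n=|F|$, and assume that the input is rational, $C\ne\emptyset$ and $nU\ge|C|$. A *solution* is a set $X\subseteq F$ with $U|X|\ge|C|$. We write $f(X)=\sum_{i\in X}f_i$. We let $\mathrm{serv}(X)$ be the least service cost of an assignment to $X$ that respects the capacities, and put $\mathrm{cost}(X)=f(X)+\mathrm{serv}(X)$. By the integrality of minimum-cost flows, fractional assignments cannot cost less than $\mathrm{serv}(X)$.

Let $\epsilon\le 1/100$ be the reciprocal of a positive integer, and set
$$K=2/\epsilon^2,\qquad \eta=\epsilon/K,\qquad \delta=\epsilon\eta/K,\qquad k=2/\delta+2 .$$

A *configuration* $(S,B)$ consists of a solution $S$ and a subset $B\subseteq S$. Each facility is thus in one of three states: it is closed, it is *ordinary* (in $S-B$), or it is a *borrower* (in $B$). The *price* of an open facility is
$$q_i=\begin{cases} f_i/U & \text{if } i\in S-B,\\ Kf_i/U&\text{if } i\in B.\end{cases}$$

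A *route* is a pair $(i,z)$ of open facilities with $i=z$ or $i\in B$. We call $i$ its *server* and $z$ its *sponsor*. The route is *direct* if $i=z$ and *split* otherwise. A client $j$ on route $(i,z)$ pays
$$c(j,i)+\tfrac12c(i,z)+q_z .$$

Given a fractional assignment of the clients to routes, let $x_i$ be the amount on routes with sponsor $i$, and let $y_i$ be the amount on split routes with server $i$. The assignment is a *plan* if
$$x_i+y_i\le U\qquad\text{for all } i\in S. \tag{1}$$
So a split route uses capacity at both of its ends. The *potential* $\Phi(S,B)$ is $f(S)$ plus the least total payment of a plan, and is computed by a linear program. Assigning the clients to their servers respects the capacities, so $\mathrm{cost}(S)\le\Phi(S,B)$.

The local search starts from $(F,\emptyset)$ and moves between configurations by two operations.

**Clean** Close one facility, or make one borrower ordinary, if this does not increase $\Phi$.

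**Change** Change the states of at most $k$ facilities, if this decreases $\Phi$ by more than $\epsilon\Phi/n$.

A configuration is *locally optimum* if neither operation applies. Most of the paper is devoted to the following bound.

**Theorem 1** *In an instance with uniform capacities, let $(S,B)$ be a locally optimum configuration and let $O$ be any solution. Then*
$$\mathrm{cost}(S)\le(1+30\epsilon)\bigl(2f(O)+3\,\mathrm{serv}(O)\bigr).$$

It leads to our main result.

**Theorem 2** *Let $\alpha=2.3748\ldots$ satisfy $\alpha=1+2e^{2-\alpha}$. For every fixed $\gamma>0$, metric facility location with uniform hard capacities and unit demands has a deterministic polynomial-time $(\alpha+\gamma)$-approximation algorithm. In particular, it has a 2.375-approximation algorithm.*

For fixed $\epsilon$ the search takes polynomial time. Initially $\Phi\le2\,\mathrm{cost}(F)$. If $\mathrm{cost}(S)=0$ then $\Phi=0$, and otherwise $\Phi$ is at least the smallest positive cost in the input. Hence there are polynomially many Change steps. Each Clean step decreases $|S|+|B|$, so at most $2n$ of them occur in a row. Finding a step requires solving $n^{O(k)}$ linear programs.

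Section 3 collects properties of a local optimum. Section 4 defines a weighted family of operations and proves Theorem 1 up to one extra term, which is removed in Sect. 5. Section 6 proves Theorem 2, and Sect. 7 shows that the coefficients in Theorem 1 are tight.

## 3 Paths and prices

Fix a locally optimum configuration $(S,B)$ with potential $\Phi$, and a rational optimal plan for it. Fix also a solution $O$ with a cheapest integral assignment.

We may assume that every client uses a single route. To arrange this, let $N$ be a common denominator of the plan, replace each client by $N$ copies, and multiply $U$ and all $f_i$ by $N$. Prices are unchanged, and all costs and potentials are multiplied by $N$. So local optimality is preserved.

For a client $j$ on route $(i,z)$ let $S_j=c(j,i)$ and $D_j=c(i,z)/2$. Let $O_j$ be the service cost of $j$ in $O$. Let $\Delta_i$ be the sum of $D_j$ over the clients with server $i$, so that $\Delta_i=0$ for $i\notin B$. Put $\Psi=f(S)+\sum_jS_j$. Then
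$$\mathrm{cost}(S)\le\Psi,\qquad \Phi=\Psi+\sum_{i\in S}(\Delta_i+x_iq_i). \tag{2}$$

To *push* a client $j$ is to move it from its split route $(i,z)$ to $(z,z)$. This costs at most $D_j$ by the triangle inequality. It lowers $y_i$ and changes no other quantity in (1).

**Lemma 1** *Every $i\in S$ has $x_i>0$. Every $i\in B$ has $\Delta_i+x_iq_i<f_i$, and hence $x_i<U/K$. Moreover, $\Phi\le2\Psi$.*

*Proof* Make $i\in B$ ordinary and put all clients with server $i$ on the route $(i,i)$. This preserves (1), and the payments change by at most
$$(x_i+y_i)f_i/U-x_iq_i-\Delta_i\le f_i-x_iq_i-\Delta_i .$$
Since Clean does not apply, this quantity is positive.

If some $i\in S$ had $x_i=0$, we could push all clients with server $i$ and close $i$. The potential would change by at most $\Delta_i-f_i\le0$, so Clean would apply.

Finally, an ordinary facility has $\Delta_i+x_iq_i\le f_i$, so (2) gives $\Phi\le\Psi+f(S)\le2\Psi$. □

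Write $\hat q_i=(1+\epsilon)q_i$. The next lemma says that a borrower can accept almost $U$ additional units at the price $\hat q_i$.

**Lemma 2** *Let $i\in B$. Suppose the plan is modified so that $x_i$ grows by at most $b$, where $0\le b\le(1-\epsilon)U$, and nothing is added to split routes with server $i$. Then (1) can be restored at $i$ by pushes of total cost at most $\epsilon bq_i$.*

*Proof* Let $x_i',y_i'$ be the new amounts, and suppose that $e=x_i'+y_i'-U>0$. Then $e\le b$. By Lemma 1,
$$y_i'=U+e-x_i'\ge e+\epsilon U-U/K\ge e+\epsilon U/2 .$$
Push an $e/y_i'$ fraction of everything that remains on split routes with server $i$. This removes the excess, and costs at most
$$\frac{2b}{\epsilon U}\Delta_i\le\frac{2bf_i}{\epsilon U}=\epsilon bq_i .\qquad\square$$

Form a directed multigraph on $F$ with one arc for each client, leading from its sponsor to the facility that serves it in $O$. Remove cycles, including loops, until none remains. Then repeatedly remove a maximal path. From now on, *paths* and *cycles* are those of this decomposition. A path $p$ starts at $s(p)\in S$ and ends at $o(p)\in O$. Setting $x_o=0$ for $o\notin S$, we have the following properties.

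1. Exactly $x_s$ paths start at each $s\in S-O$.
2. At most $U-x_o$ paths end at each $o\in O$.
3. Every facility on a cycle or in the interior of a path belongs to $S\cap O$.

Let $O(p)$, $S(p)$ and $D(p)$ be the sums of $O_j$, $S_j$ and $D_j$ over the clients of $p$. Define
$$\mathrm{length}(p)=O(p)+S(p),\qquad \mathrm{shift}(p)=O(p)-S(p)-D(p)-q_{s(p)} .$$

To *shift* $p$ is to put each of its clients on the direct route at the facility that serves it in $O$. This lowers $x_{s(p)}$ by one, raises $x_{o(p)}$ by one, leaves every other $x_i$ unchanged and raises no $y_i$. The prices at interior facilities cancel, so the payments change by $\mathrm{shift}(p)$ plus the price at $o(p)$.

To *send $p$ to $t$* is to do the same, except that the last client is put on $(t,t)$. The extra unit then arrives at $t$, and $o(p)$ need not be open. The payments change by at most $\mathrm{shift}(p)+c(o(p),t)$ plus the price at $t$.

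A modification is applied *to the extent* $\theta$ if it is applied to a $\theta$ fraction of each client involved. Modifications can be combined, and their effects add, as long as their extents on each path sum to at most 1.

The *anchor* $a(p)$ of a path is the server of its last client on a split route. If there is no such client, the anchor is $s(p)$. By the triangle inequality,
$$c(a(p),o(p))\le\mathrm{length}(p). \tag{3}$$
The same definitions, and (3), apply to initial segments of paths.

**Lemma 3** *Let $s\in S$ have $x_s<U$.*

*(a) Every path $p$ satisfies $\mathrm{shift}(p)+c(o(p),s)+\hat q_s\ge0$.*

*(b) Every $t\in S$ satisfies $q_t\le\hat q_s+c(s,t)$, and every $t\in B$ satisfies $q_t\le\hat q_s+c(s,t)/2$.*

*Proof* A small additional amount can be sponsored by $s$ at a price of at most $\hat q_s$. This is clear if $s$ is ordinary, and follows from Lemma 2 otherwise. As the plan is optimal, sending $p$ to $s$ to a small extent proves (a).

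For (b), let $t\ne s$. By Lemma 1 some client has sponsor $t$, and we move a small fraction of this client.

- If its route is a split route $(i,t)$, move it to $(i,s)$.
- If its route is $(t,t)$ and $t\in B$, move it to $(t,s)$.
- Otherwise move it to $(s,s)$.

In each case the left side of (1) can grow only at $s$. The cost per unit is at most $c(s,t)/2+\hat q_s-q_t$ in the first two cases, and at most $c(s,t)+\hat q_s-q_t$ in the third. It must be nonnegative. □

Shifting all cycles also gives a plan for $(S,B)$, and changes no $x_i$. Therefore
$$\sum_{j\text{ on a cycle}}(O_j-S_j-D_j)\ge0. \tag{4}$$

## 4 Bounding the cost of a local optimum

Let $A$ be the set of facilities $s\in S-O$ with $x_s\le(1-\epsilon)U$. For $s\in A$ put $w_s=1-x_s/U$, so that $0<w_s<1$. The analysis will close $s$ with weight $w_s$.

We adapt the terminology of [1,6]. A path starting at $s\in A$ is a *swap path* if it ends in $O-S$ and all its clients on split routes have server $s$. The anchor of such a path is $s$. Every other path starting at $s$ is a *transfer path*.

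**Lemma 4** *Let $p$ be a transfer path starting at $s\in A$. By moving some clients of $p$ to direct routes at facilities of $S-\{s\}$, one can lower $x_s$ by one and raise one other $x_t$ by one. Here either $t\in B$ or $t=o(p)\in S\cap O$. If the unit arriving at $t$ is charged $\hat q_t$, the cost is at most*
$$\mathrm{tr}(p)=2O(p)+\epsilon\bigl(3q_s+\mathrm{length}(p)+D(p)\bigr).$$

*Proof* Suppose that some client of $p$ uses a split route whose server is not $s$. Let $j$ be the first such client and $(t,z)$ its route. Let $p'$ be the segment of $p$ before $j$, which leads from $s$ to $z$ and may be empty. Shift $p'$ and put $j$ on $(t,t)$. This costs at most
$$O(p')-S(p')-q_s-D_j+\hat q_t .$$
By (3), $c(s,t)\le\mathrm{length}(p')+2D_j$. Since $t\in B$, Lemma 3(b) gives $q_t\le\hat q_s+\mathrm{length}(p')/2+D_j$. The cost is therefore at most $\frac32O(p')+\epsilon(q_s+q_t)\le\mathrm{tr}(p)$.

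Otherwise $p$ ends at some $t\in S\cap O$ and has anchor $s$. Lemma 3(b) gives $q_t\le\hat q_s+\mathrm{length}(p)$. Shifting $p$ then costs
$$\mathrm{shift}(p)+\hat q_t\le2O(p)+\epsilon(q_s+q_t)\le\mathrm{tr}(p).\qquad\square$$

For $s\in A$ and $o\in O-S$, let $N_s^o$ be the set of swap paths from $s$ to $o$, and let $\nu_{s,o}=|N_s^o|/(1-w_s)$. Since $x_s$ paths start at $s$,
$$\sum_o\nu_{s,o}\le U. \tag{5}$$
For each $o\in O-S$ choose a symmetric function $\pi_o:A\times A\to\mathbb R_{\ge0}$, zero on the diagonal, whose values have the largest possible sum subject to
$$\pi_o(s,s')\le w_sw_{s'}\min(\nu_{s,o},\nu_{s',o}),\qquad \sum_{s'}\pi_o(s,s')\le w_s|N_s^o|. \tag{6}$$
Define $r_{s,o}\in[0,1]$ by
$$\sum_{s'}\pi_o(s,s')=(1-r_{s,o})\,w_s|N_s^o|,$$
with $r_{s,o}=0$ if $N_s^o$ is empty. We say that $s$ *captures* $o$ if $r_{s,o}>0$.

**Lemma 5** *For each $o\in O-S$, the weights $w_s$ of the facilities that capture $o$ sum to less than 1.*

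*Proof* Let $I$ be the set of these facilities. Assume that it is nonempty, and let $s\in I$ minimize $\nu_{s,o}$. For each other $s'\in I$, the first constraint in (6) is tight, since otherwise $\pi_o(s,s')$ could be increased. Hence
$$w_s\nu_{s,o}(1-w_s)=w_s|N_s^o|>\sum_{s'\in I-\{s\}}\pi_o(s,s')=w_s\nu_{s,o}\sum_{s'\in I-\{s\}}w_{s'} .$$
Dividing by $w_s\nu_{s,o}>0$ proves the claim. □

When $s$ is closed, only a bounded number of the facilities it captures can be opened. Let $T_s$ consist of

- all facilities $o$ captured by $s$ with $|N_s^o|>\delta U$, and
- the $1/\delta$ most expensive of the other facilities captured by $s$, or all of them if there are fewer.

Then $|T_s|\le2/\delta$. Let $M_s$ be the set of remaining facilities captured by $s$. If $M_s\neq\emptyset$, choose $o_s\in M_s$ to minimize $c(s,o)+f_o/U$. By construction, $f_{o_s}\le\delta f(T_s)$.

For $o\in O$ let $W_o=\sum_{s:\,o\in T_s}w_s$. Lemma 5 gives $\sum_{s:\,o\in M_s}w_s<1-W_o$. Define
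$$\rho_p=\frac{w_s\,r_{s,o}}{1-W_o}\quad\text{if } p\in N_s^o\text{ and } o\in M_s,$$
and $\rho_p=0$ for all other paths. For the paths of the first kind, and for every $o\in O$, we then have
$$\rho_p\le r_{s,o},\qquad m_o:=\sum_{p:\,o(p)=o}\rho_p\le\delta U. \tag{7}$$
We also define
$$G_o=\sum_{p:\,o(p)=o}\rho_p\bigl(S(p)-O(p)\bigr).$$

A path is *plain* if it starts in $S\cap O$ and all its clients use direct routes. Let $H_o$ be the set of paths ending at $o$ that are not plain. Partition $O-S$ into
$$O^+=\{o\in O-S:|H_o|>\eta U\},\qquad O^-=\{o\in O-S:|H_o|\le\eta U\}.$$

We now define the *tests*. Each test starts from $(S,B)$ and its fixed plan, changes the states of at most $k$ facilities, and builds a plan for the new configuration. Each has a *weight*, and a *charge* that bounds the increase in the potential from above.

**close$(s)$**, for $s\in A$, has weight $w_s$. Close $s$. Open the facilities of $T_s$, and $o_s$ if it is defined, as ordinary facilities. The charge for this is $-f_s+(1+\delta)f(T_s)$. Then modify the plan as follows.

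1. Shift every path $p$ that ends in $T_s$, and charge $\mathrm{shift}(p)+f_{o(p)}/U$ for it.

2. Apply Lemma 4 to every transfer path from $s$ that does not end in $T_s$. Charge $\mathrm{tr}(p)$ for every transfer path $p$ from $s$. Including those that end in $T_s$ is harmless, because $\mathrm{tr}(p)\ge0$.

3. For $o\notin T_s$ and $s'\in A$, send each $p\in N_s^o$ to $s'$ to the extent $\pi_o(s,s')/(w_s|N_s^o|)$. When $\pi_o(s,s')>0$, (3) bounds the average cost per unit by
$$R_o(s,s')=\frac1{|N_s^o|}\sum_{p\in N_s^o}\mathrm{shift}(p)+\frac1{|N_{s'}^o|}\sum_{p\in N_{s'}^o}\mathrm{length}(p)+\hat q_{s'} .$$
Charge $\pi_o(s,s')R_o(s,s')/w_s$ for all $o$ and $s'$ with $\pi_o(s,s')>0$. Including $o\in T_s$ is harmless, because $R_o(s,s')\ge0$ by Lemma 3(a) and (3).

4. For $o\in M_s$ and $p\in N_s^o$, move the remaining $r_{s,o}$ fraction of the first client of $p$ from $(s,s)$ to $(o_s,o_s)$. The cost per unit is at most $c(s,o_s)+f_{o_s}/U\le c(s,o)+f_o/U$. Charge the nonnegative amount $r_{s,o}(\mathrm{length}(p)+f_o/U)$.

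5. Push whatever remains on split routes with server $s$, and charge $\Delta_s$.

Every path from $s$ is used to a total extent of exactly 1, so after step 5 no client uses $s$. We check the capacities.

- The facilities of $T_s$ and the ordinary facilities of $S\cap O$ receive only paths that end at them. They satisfy (1) by property 2.
- The facility $o_s$ receives at most $x_s$ units.
- An ordinary $s'\in A$ receives at most $\sum_o\pi_o(s,s')/w_s\le w_{s'}U=U-x_{s'}$ units, by (5) and (6). The other ordinary facilities of $S-O$ receive nothing.
- A borrower $i\ne s$ receives at most $x_s\le(1-\epsilon)U$ units, all in steps 2 and 3, where they are charged $\hat q_i$. This pays for restoring (1) by Lemma 2.

**add$(o)$**, for $o\in O^+\cup(S\cap O)$, has weight $1-W_o$. Make $o$ an ordinary open facility if it is not one already. Shift all paths ending at $o$, and push whatever remains on split routes with server $o$. The result is a plan by property 2. If $o$ was a borrower, the drop in its price only lowers the payments. The charge is
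$$\Delta_o+\sum_{p:\,o(p)=o}\bigl(\mathrm{shift}(p)+f_o/U\bigr),$$
plus $f_o$ if $o\notin S$.

**borrow$(o)$**, for $o\in O^-$, has weight $2(1-W_o)$. Open $o$ as a borrower. Shift each $p\in H_o$ to the extent $(1+\rho_p)/2\le1$. Shift each plain path $p$ ending at $o$, but put its last client on the split route $(o,s(p))$.

Each path ending at $o$ uses at most one unit of capacity there, and the left side of (1) grows at no other facility. So the result is a plan. A plain path $p$ leaves $x_{s(p)}$ unchanged, and by (3) it costs
$$O(p)-S(p)+\tfrac12c(o,s(p))\le\tfrac12\bigl(3O(p)-S(p)\bigr).$$
The prices paid at $o$ total at most $\eta U\cdot Kf_o/U=\epsilon f_o$. The charge is
$$(1+\epsilon)f_o+\sum_{\substack{p\text{ plain}\\ o(p)=o}}\frac{3O(p)-S(p)}2+\sum_{p\in H_o}\frac{1+\rho_p}2\,\mathrm{shift}(p).$$

**Lemma 6** *The weighted sum of the charges is at most*
$$-\Psi+2f(O)+3\,\mathrm{serv}(O)+\epsilon\bigl(4\Phi+3\,\mathrm{cost}(O)\bigr)+\sum_{o\in O^+}(1-W_o)G_o .$$

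*Proof* We first collect the multiples of $f_o$ for $o\in O$. At most $U$ paths end at $o$. Apart from step 4, the close tests contribute at most $W_o(2+\delta)f_o$. Step 4 contributes $(1-W_o)m_of_o/U\le\delta f_o$. The add or borrow test contributes at most $(1-W_o)(2+2\epsilon)f_o$ if $o\notin S$. For $o\in S\cap O$ the only contribution comes from add$(o)$, and it is at most $f_o$. These terms total at most
$$(2+3\epsilon)f(O-S)+f(S\cap O).$$

A borrower $i$ is charged $\Delta_i$ only in close$(i)$, if $i\in A$, or in add$(i)$, if $i\in O$. These terms total at most $\sum_jD_j$.

Next we collect the charges for shifting paths in step 1 and in the add and borrow tests. A plain path $p$ has $D(p)=0$ and contributes at most $3O(p)-S(p)$. Any other path $p$ contributes $\mathrm{shift}(p)$, and a further $(1-W_o)\rho_p\,\mathrm{shift}(p)$ if it ends at $o\in O^-$. Since $\mathrm{shift}(p)\le O(p)-S(p)$, these further terms total at most
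$$-\sum_{o\in O^-}(1-W_o)G_o. \tag{8}$$

It remains to treat steps 2–4. Step 2 contributes at most $\mathrm{tr}(p)$ for each transfer path. By the symmetry of $\pi_o$, step 3 contributes, for each $o$,
$$\begin{aligned}\sum_{s,s'}\pi_o(s,s')R_o(s,s')&=\sum_s\sum_{p\in N_s^o}w_s(1-r_{s,o})\bigl(\mathrm{shift}(p)+\mathrm{length}(p)+\hat q_s\bigr)\\&\le\sum_s\sum_{p\in N_s^o}w_s(1-r_{s,o})\bigl(2O(p)+\epsilon q_s\bigr).\end{aligned}$$
For $o\in M_s$ and $p\in N_s^o$, the part of step 4 not yet counted is
$$w_sr_{s,o}\,\mathrm{length}(p)=2w_sr_{s,o}O(p)+(1-W_o)\rho_p\bigl(S(p)-O(p)\bigr).$$
The last terms sum to $\sum_{o\in O-S}(1-W_o)G_o$, and (8) cancels the part with $o\in O^-$. Apart from them, steps 2–4 contribute at most $2O(p)$ for each path starting in $A$, together with error terms totalling at most
$$\epsilon\sum_p\bigl(3q_{s(p)}+\mathrm{length}(p)+D(p)\bigr)\le\epsilon\bigl(3\Phi+\mathrm{serv}(O)\bigr).$$

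None of the $x_s$ paths starting at a facility $s\in S-O$ is plain, so each contributes $-q_s$ through $\mathrm{shift}(p)$. The weighted sum is therefore at most
$$\begin{aligned}&-\sum_{s\in A}w_sf_s-\sum_{s\in S-O}x_sq_s+(2+3\epsilon)f(O-S)+f(S\cap O)\\&+\sum_jD_j+\sum_p\bigl(3O(p)-S(p)-D(p)\bigr)\\&+\epsilon\bigl(3\Phi+\mathrm{serv}(O)\bigr)+\sum_{o\in O^+}(1-W_o)G_o .\end{aligned}$$
Since $q_s\ge f_s/U$, the first two terms total at most $-(1-\epsilon)f(S-O)$. So the first line is at most $-f(S)+2f(O)+\epsilon(\Phi+3f(O))$. By (4), the second line is at most $3\,\mathrm{serv}(O)-\sum_jS_j$. The lemma follows. □

## 5 Using vacated capacity

We now extend the tests so as to cancel the last term in Lemma 6. Only the facilities in $Z=\{o\in O^+:G_o>0\}$ need attention.

For $o\in Z$, the *bundle* of $o$ consists of the paths $p$ ending at $o$ with $\rho_p>0$, each taken to the extent $\rho_p$. Its total extent is $m_o>0$. Sending the bundle to a facility $a\in S$ costs at most $E_{a,o}-G_o$, where
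$$E_{a,o}=m_o\bigl(c(o,a)+\hat q_a\bigr).$$
Let $h_{a,o}$ be the fraction of the paths of $H_o$ whose anchor is $a$, so that $\sum_ah_{a,o}=1$. The bundle is much smaller than $H_o$, which makes the quantities $E_{a,o}$ small on average.

**Lemma 7** $\ \sum_{o\in Z}\sum_ah_{a,o}E_{a,o}\le\epsilon\bigl(2\Phi+\mathrm{cost}(O)\bigr)$.

*Proof* By (7), $m_o/|H_o|\le\delta/\eta=\epsilon/K$ for $o\in Z$. By (3), the left side is thus at most
$$\frac\epsilon K\sum_p\bigl(\mathrm{length}(p)+2q_{a(p)}\bigr).$$
A facility $a$ is the anchor of at most $x_a+y_a\le U$ paths, so $\sum_pq_{a(p)}\le Kf(S)$. Also $\sum_p\mathrm{length}(p)\le\mathrm{serv}(O)+\sum_jS_j$. The claim follows. □

If $x_a<U$, then Lemma 3(a), summed over the bundle, already gives
$$G_o\le E_{a,o}. \tag{9}$$

Call $(a,o)$ a *full pair* if $o\in Z$, $h_{a,o}>0$ and $x_a=U$. In a full pair, $a$ is ordinary by Lemma 1. So a path of $H_o$ with anchor $a$ starts at $a$ and uses only direct routes. As this path is not plain, $a\in S-O$.

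Since also $a\notin A$, the tests of Sect. 4 neither close $a$ nor move anything to it. Exactly $U$ paths start at $a$, and they are not plain and have $\rho_p=0$. Summed over all tests with their weights, each of them is shifted to a total extent of exactly 1.

For a full pair, let $u_{a,o}$ be the number of paths from $a$ that do not end at $o$. The other $U-u_{a,o}$ paths from $a$ end at $o$. So do the paths of the bundle, which start in $A$. At most $U$ paths end at $o$, and hence
$$u_{a,o}\ge m_o>0. \tag{10}$$
This step relies on $a$ and $o$ having the same capacity.

For a test $Q$, let $g_Q(a)$ be the total extent to which $Q$ shifts paths from $a$. This is the capacity that $Q$ vacates at $a$. Let $g_Q(a,o)$ be the part due to paths that do not end at $o$, so that $g_Q(a,o)\le u_{a,o}$.

Call $Q$ *available* for $o$ unless it is add$(o)$, or close$(s)$ with $o\in T_s$. For every full pair $(a,o)$ and every test $Q$ available for $o$, we extend $Q$ by sending the fraction
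$$\theta_Q(a,o)=(1-\epsilon)\,h_{a,o}\,\frac{g_Q(a,o)}{u_{a,o}}$$
of the bundle of $o$ to $a$. We add $\theta_Q(a,o)(E_{a,o}-G_o)$ to the charge of $Q$. If $Q$ is close$(s)$ and a path of the bundle starts at $s$, the amount sent replaces an equal amount of step 4 on that path. All pushes are performed last.

**Lemma 8** *Every extended test produces a plan, and the potential increases by at most its charge.*

*Proof* We first check that no path is used to an extent greater than 1. We have $\sum_a\theta_Q(a,o)\le1$, so the extension uses a path $p\in N_s^o$ of the bundle to an extent of at most $\rho_p$. The only test available for $o$ that already uses $p$ is close$(s)$. There, step 4 uses $p$ to the extent $r_{s,o}\ge\rho_p$, so the replacement is possible. The charge for step 4 is nonnegative, so it remains an upper bound for what is left of that step.

The extension only moves clients to direct routes, and it raises $x_i$ at no borrower. So the bounds on the cost of pushes remain valid.

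It remains to check the capacity of a facility $a$ that occurs in a full pair. It receives
$$\sum_o\theta_Q(a,o)\,m_o\le(1-\epsilon)\,g_Q(a)\sum_o\frac{h_{a,o}m_o}{u_{a,o}},$$
where the sum on the right is over all full pairs $(a,o)$. At most one $o$ has $u_{a,o}<U/2$, and its term is at most 1 by (10). For every $o$ we have
$$h_{a,o}m_o\le\frac\delta\eta\,(U-u_{a,o}),$$
and $\sum_o(U-u_{a,o})\le U$. So the other terms total at most $2\delta/\eta\le\epsilon$. Thus $a$ receives at most $(1-\epsilon)(1+\epsilon)g_Q(a)\le g_Q(a)$ units. □

**Lemma 9** *The weighted sum of the added charges is at most*
$$-\sum_{o\in O^+}(1-W_o)G_o+\epsilon\bigl(3\Phi+\mathrm{cost}(O)\bigr).$$

*Proof* Fix a full pair $(a,o)$. The weighted sum of $g_Q(a,o)/u_{a,o}$ over all tests is 1. The test add$(o)$ contributes nothing to this sum, and the other unavailable tests contribute at most their total weight $W_o$. So the sum over the available tests lies between $1-W_o$ and 1. Since $E_{a,o}$ and $G_o$ are nonnegative, the weighted charge added for this pair is at most
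$$h_{a,o}\bigl(E_{a,o}-(1-\epsilon)(1-W_o)G_o\bigr).$$
For $o\in Z$ and a pair that is not full, this expression is nonnegative, because either $h_{a,o}=0$ or (9) holds. We may therefore sum it over all $o\in Z$ and $a\in S$. By Lemma 7, the result is at most
$$\epsilon\bigl(2\Phi+\mathrm{cost}(O)\bigr)-(1-\epsilon)\sum_{o\in Z}(1-W_o)G_o .$$
Finally, $\sum_{o\in Z}G_o\le\sum_jS_j\le\Phi$, and $G_o\le0$ for $o\in O^+-Z$. □

*Proof of Theorem 1* Each test changes the states of at most $k$ facilities. By Lemma 8 and local optimality, its extended charge is at least $-\epsilon\Phi/n$. The weights sum to at most $|A|+2|O|\le3n$. Lemmas 6 and 9 now give
$$-3\epsilon\Phi\le-\Psi+2f(O)+3\,\mathrm{serv}(O)+\epsilon\bigl(7\Phi+4\,\mathrm{cost}(O)\bigr).$$
Since $\Phi\le2\Psi$, it follows that
$$(1-20\epsilon)\Psi\le(1+2\epsilon)\bigl(2f(O)+3\,\mathrm{serv}(O)\bigr).$$
For $\epsilon\le1/100$ we have $(1+2\epsilon)/(1-20\epsilon)\le1+30\epsilon$, and $\mathrm{cost}(S)\le\Psi$ by (2). □

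## 6 Scaling and greedy augmentation

We balance the coefficients 2 and 3 by cost scaling and greedy augmentation. The method is due to Guha and Khuller [9] and Charikar and Guha [5], and we use it in the form given by Mahdian et al. [15]. We include a proof to make clear that it is valid with capacities.

For a solution $X$ and a facility $i\notin X$, let $\mathrm{gain}(i)=\mathrm{serv}(X)-\mathrm{serv}(X\cup\{i\})\ge0$. As long as some facility has $\mathrm{gain}(i)>f_i$, *greedy augmentation* adds such a facility with the smallest ratio $f_i/\mathrm{gain}(i)$.

**Lemma 10** *Suppose that greedy augmentation turns $S$ into $S'$. For every solution $O$ and every $\lambda\ge1$,*
$$\mathrm{cost}(S')\le f(S)+\frac{\mathrm{serv}(S)}\lambda+f(O)\ln\lambda+\Bigl(1-\frac1\lambda\Bigr)\mathrm{serv}(O).$$

*Proof* Let $X$ be the current solution and let $v=\mathrm{serv}(X)-\mathrm{serv}(O)$. Decompose the difference between cheapest assignments for $X$ and $O$ into paths and cycles, as in Sect. 3. Shifting the cycles and the paths that end in $X$ gives an assignment to $X$, so it saves nothing. Shifting the paths that end at $o\in O-X$ gives an assignment to $X\cup\{o\}$, so it saves at most $\mathrm{gain}(o)$. Hence
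$$v\le\sum_{o\in O-X}\mathrm{gain}(o). \tag{11}$$

Let $\psi(v)=\inf_{\mu\ge1}\bigl(f(O)\ln\mu+v/\mu\bigr)$. This function is concave, and $\psi(v)=v$ for $v\le f(O)$. Its left derivative $\psi'(v)$ is 1 for $v\le f(O)$, and $f(O)/v$ for $v>f(O)$.

The facility $i$ chosen in a step satisfies $f_i/\mathrm{gain}(i)\le\psi'(v)$. This is immediate when $v\le f(O)$, and follows from (11) by averaging when $v>f(O)$. By concavity, $f_i\le\psi(v)-\psi(v-\mathrm{gain}(i))$. So $f(X)+\psi(v)$ never increases.

At termination, (11) gives $v\le f(O)$ and hence $\psi(v)=v$. Therefore
$$\mathrm{cost}(S')\le f(S)+\mathrm{serv}(O)+\psi\bigl(\mathrm{serv}(S)-\mathrm{serv}(O)\bigr).$$
Taking $\mu=\lambda$ in the definition of $\psi$ completes the proof. □

*Proof of Theorem 2* Let $O$ be an optimum solution, and let $\lambda\ge1$ be a rational constant. Run the local search with opening costs $\lambda f_i$. By Theorem 1, the resulting set $S$ satisfies
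$$f(S)+\frac{\mathrm{serv}(S)}\lambda\le(1+30\epsilon)\Bigl(2f(O)+\frac3\lambda\,\mathrm{serv}(O)\Bigr).$$
Apply greedy augmentation with the original costs, and return the resulting set $S'$ with a cheapest integral assignment. By Lemma 10,
$$\mathrm{cost}(S')\le(2+\ln\lambda)f(O)+\Bigl(1+\frac2\lambda\Bigr)\mathrm{serv}(O)+90\epsilon\,\mathrm{cost}(O).$$
Both coefficients equal $\alpha$ at $\lambda=e^{\alpha-2}$. Choosing $\lambda$ close to this value and $\epsilon$ small gives the ratio $\alpha+\gamma$. For $\lambda=1.4547$ both coefficients are below $2.3749$, so $\epsilon=10^{-6}$ gives a ratio below $2.375$. □

## 7 Tight examples

Two instances, in the spirit of the uncapacitated examples of [3], show that the coefficients in Theorem 1 are the right ones for our local search. Fix $\epsilon$, and hence $k$, and let $d>k$ be an integer.

In both instances we take $U$ very large, so that capacities play no role. As $U$ grows, $\Phi(S,\emptyset)$ tends to $\mathrm{cost}(S)$, while every configuration satisfies $\Phi(S',B')\ge\mathrm{cost}(S')$. So, if $\mathrm{cost}(S)>0$, the configuration $(S,\emptyset)$ is locally optimum for large $U$ under two conditions:

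1. No change of at most $k$ facilities lowers the cost.
2. Every feasible deletion of one facility strictly raises the cost.

For the facility cost, take a star with center $s$ and $d$ edges of unit length. Each leaf holds one client and a facility of cost 1, and $f_s=d-k$. The solution $S=\{s\}$ costs $2d-k$. Opening leaves while keeping $s$ does not change this cost. Replacing $s$ by $t$ leaves, where $1\le t\le k$, gives cost $2d-t\ge2d-k$. Deleting $s$ alone is infeasible. The set $O$ of all leaves has $f(O)=d$ and $\mathrm{serv}(O)=0$, so $\mathrm{cost}(S)=(2-k/d)f(O)$.

For the service cost, arrange $d^2$ clients in a $d\times d$ array. Each row has a facility of cost $2(d-k)$, and each column has a facility of cost 0. A client is at distance 1 from the facilities of its row and its column. Other distances are given by shortest paths, so a client is at distance 3 from every other facility. Let $S$ be the set of row facilities. Closing $u$ rows and opening $t$ columns, with $u+t\le k$, changes the cost by
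$$2u(d-t)-2u(d-k)=2u(k-t)\ge0,$$
and this is positive for a single deletion. The set $O$ of column facilities has $f(O)=0$ and $\mathrm{serv}(O)=d^2$, so $\mathrm{cost}(S)=(3-2k/d)\,\mathrm{serv}(O)$.

Letting $d$ grow shows that neither coefficient in Theorem 1 can be lowered, even at the expense of the other. The examples concern the local search alone. We do not claim that $\alpha$ is tight for the full algorithm.

## 8 Conclusions

Charging facilities for their load lets local search on uniformly capacitated instances reach the coefficients $(2,3)$, which cannot be improved for this search even when capacities play no role. A substantial gap remains between the resulting ratio 2.375 and the hardness threshold 1.463. Our proof uses the equality of the capacities in an essential way, in particular in (7) and (10). We leave open whether the same ratio can be achieved for non-uniform capacities, and whether it can be achieved with a small neighborhood.
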